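# Fractal Function Estimation below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous function is observed at $n$ equispaced points in Gaussian noise of known variance. We ask how much of its roughness can be retained by an estimate that does not invent roughness. We construct a wavelet shrinkage rule, based on Gauss quadrature, which with high probability inflates no box count by more than a logarithmic factor. For every function and every level, it retains asymptotically as large a sum of absolute coefficients as any valid lower confidence bound can reach, if that bound is not told the signs and positions of the coefficients and faces polylogarithmically more noise. For functions whose Hölder regularity matches their dimension $\Delta$, the graph of the estimate has the correct dimension down to the scale $\max\{n^{-1},n^{-1/(19/4-2\Delta)}\}$, whereas universal thresholding stops at $n^{-1/(5-2\Delta)}$. For fractional Brownian motion, no estimate that avoids inflating dimension can improve this exponent. The greatest length that can be certified for a noisy Brownian path has exact order $n^{2/7}$.

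Keywords: FRACTAL DIMENSION; GAUSS QUADRATURE; ONE-SIDED INFERENCE; ROUGH FUNCTION; WAVELET SHRINKAGE.

Running Title: Roughness below the Noise Level.

## 1 Introduction

A reconstruction of a rough curve can fail in two ways. It can erase irregularity that belongs to the curve, and it can display irregularity that belongs to the noise. Donoho (1995) showed that soft thresholding avoids the second failure. Wang (1997) took up the first. Under a wavelet formula for the dimension $\Delta$, he proved that the thresholded coefficients still determine $\Delta$ at scales polynomially coarser than $n^{-1/(5-2\Delta)}$, where a typical coefficient meets the noise. This leaves open how rough an estimate can be if it must not be rougher than the truth, and whether the noise level is really the limit.

We show that it is not the limit. Suppose that a level contains $N$ coefficients, each about $s$ noise standard deviations in size. Thresholding needs $s$ to exceed one. The energy of the level can be measured as soon as $s^2\gg N^{-1/2}$. However, that energy might be carried by a few coefficients, and the curve would then be much smoother. Excluding this requires the fourth moment, and hence $s^4\gg N^{-1/2}$. With $s^2=nN^{2\Delta-5}$, the last condition gives the scale $n^{-1/(19/4-2\Delta)}$.

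We prove that this scale, or the sampling interval if that is larger, is attained for functions whose Hölder regularity matches their dimension. We also prove that it cannot be passed for fractional Brownian motion. For a general function higher moments matter too. We extract what they contain by Gauss quadrature, and obtain one rule that is optimal for each function separately, in the sense of Theorem 2.

Optimal estimation of the index of a noisy fractional Brownian motion is understood (Gloter and Hoffmann 2007; Szymanski 2022), but there the model supplies the fractal structure. Gloter and Hoffmann (2010) treat the reconstruction error for multifractal functions, and Cont and Das (2026) study pathwise estimation of roughness from a sampled path. The view that complexity admits only one-sided nonparametric inference is due to Donoho (1988); see Davies, Kovac and Meise (2009) for regression.

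The closest technical work concerns normal means. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Kania, Manole, Wasserman and Balakrishnan (2025) give worst-case rates for estimating or testing $L_1$ norms. Cai, Jin and Low (2007) and Carpentier and Verzelen (2019) give lower confidence bounds for the number of nonzero means, with minimax guarantees. Brennan, Vinayak and Jamieson (2020) give a general conservative bound and prove it optimal for two-point mixtures. Their gap between detecting a component and estimating its weight is the one-sided analogue of the gap between the second and fourth moments above. Theorem 2 differs in being optimal at every vector of magnitudes, with asymptotic constant one, at a polylogarithmic cost in noise level. We borrow Hermite moment estimates and moment matching from this literature, and the use of quadrature for mixtures from Lindsay (1989) and Wu and Yang (2020).

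Sections 2 and 3 collect the facts needed about dimension, wavelets and quadrature. Section 4 contains the estimate and the theorems. Section 5 works out two examples, and Section 6 discusses limitations.

## 2 Fractal Dimension

Let $f$ be continuous on $[0,1]$, let $I_{jk}=[k2^{-j},(k+1)2^{-j}]$, and put

$$V_j(f)=2^{-j}\sum_{k=0}^{2^j-1}\operatorname{osc}(f,I_{jk}).$$

The number of mesh squares of side $2^{-j}$ that meet the graph is within constant factors of $2^j+4^jV_j(f)$ (Falconer 2014, chapter 11). We therefore define the dimension at scale $2^{-j}$ by

$$\Delta_j(f)=j^{-1}\log_2\{2^j+4^jV_j(f)\}.$$

The box dimension is $\Delta(f)=\lim_j\Delta_j(f)$ when the limit exists.

Write $\ell(f)$ for the total variation of $f$. It differs from the length of the graph by at most one, and we call it the length. Each $V_j$ is a seminorm, and

$$V_j\le V_i,\qquad 2^iV_i\le 2^jV_j\le \ell\qquad(i\le j).\tag{1}$$

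We call $f$ *homogeneous* if $\Delta(f)=2-\alpha$ for some $\alpha\in(0,1)$ and $f$ is Hölder continuous of every order below $\alpha$. Then $V_j(f)=2^{-j\alpha+o(j)}$. Conditions (3) and (4) of Wang (1997) imply homogeneity. Weierstrass functions are homogeneous, as is almost every path of fractional Brownian motion of index $\alpha$ (Tricot 1995; Falconer 2014).

## 3 Wavelets and Quadrature

Let $n=2^L$ and $x_t=t/n$ for $1\le t\le n$. We identify a vector of values at these points with its interpolating polygon, taken constant on $[0,1/n]$. Let $f_n$ be the polygon that interpolates $f$.

For $0\le j<L$, let $h_{jk}$ equal $1$ at the design points in the left half of $(k2^{-j},(k+1)2^{-j}]$, $-1$ at those in the right half, and $0$ at the others. The Haar coefficients and their rescaled versions are

$$\theta_{jk}=2^{j/2}n^{-1}\sum_t f(x_t)h_{jk}(x_t),\qquad d_{jk}=2^{j/2}\theta_{jk}.$$

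Thus $f_n$ is a constant plus $\sum_jf_{[j]}$, where $f_{[j]}=\sum_kd_{jk}h_{jk}$. With the convention $0^0=0$, put

$$S_{j,p}(f)=\sum_k|\theta_{jk}|^p,\qquad D_j(f)=2^{-j}\sum_k|d_{jk}|=2^{-j/2}S_{j,1}(f).$$

Wang's dimension statistic is $3/2+j^{-1}\log_2S_{j,1}$. Since $d_{jk}$ is half the difference of two local averages and $\ell(h_{jk})\le4$,

$$|d_{jk}|\le\tfrac12\operatorname{osc}(f,I_{jk}),\quad D_j\le\tfrac12V_j,\quad \ell(f_{[j]})\le4\cdot2^jD_j,\quad \sup|f_{[j]}|\le\max_k|d_{jk}|.\tag{2}$$

For a finite measure $\pi$, write $M_q(\pi)=\int|x|^q\,d\pi$. Hölder's inequality gives

$$M_1\ge M_2^{3/2}/M_4^{1/2}.\tag{3}$$

The first lemma is the classical extremal property of Gauss quadrature (Szegő 1975; Karlin and Studden 1966).

**Lemma 1** *Let $\pi$ be a finite measure on $[0,\infty)$ with finite moments and at least $m$ nonzero support points. There is a unique positive measure $G_m\pi$ with $m$ atoms in $(0,\infty)$ that has the same moments as $\pi$ of orders $2,4,\dots,4m$. Its atoms lie in the convex hull of the support of $\pi$. These moment vectors form an open set, on which $G_m\pi$ is continuous. Moreover*

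$$M_p(G_m\pi)\le M_p(\pi),\qquad 0\le p\le2.$$

*Proof.* Let $\rho$ be the image of $x^2\pi(dx)$ under $z=x^2$. The $m$-point Gauss rule for $\rho$ is exact to degree $2m-1$, and transforming it back gives $G_m\pi$. The assertions before the inequality are standard properties of this rule.

Let $P$ be the polynomial of degree at most $2m-1$ that matches $F(z)=z^{p/2-1}$ and its derivative at the nodes. As $F^{(2m)}\ge0$, the interpolation remainder gives $P\le F$ on $(0,\infty)$. Hence $M_p(G_m\pi)=\int P\,d\rho\le\int F\,d\rho=M_p(\pi)$. □

Let $\phi$ be the standard normal law. Part (a) of the next lemma is a standard moment matching bound. Han and Niles-Weed (2024) prove stronger results than part (b), but the simple version suffices here.

**Lemma 2** *(a) Let $\nu'$ be a symmetric law on $[-1,1]$. Let $\nu$ be either a symmetric law with compact support or $N(0,s^2)$ with $s<1$. Then*

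$$\chi^2(\nu*\phi\,\|\,\nu'*\phi)\le2\sum_{r\ge1}\frac{\{M_{2r}(\nu)-M_{2r}(\nu')\}^2}{(2r)!}.$$

*(b) Let $|a_1|,\dots,|a_N|\le b\le1$, with symmetrized empirical law $\bar\nu$. Let $P$ be the law obtained by randomly permuting and signing these numbers and adding independent standard normal errors. Then*

$$KL\{P\,\|\,(\bar\nu*\phi)^{\otimes N}\}\le2b^4(1+\log N).$$

*Proof.* (a) The density of $\nu*\phi$ relative to $\phi$ is $\int e^{xy-x^2/2}\nu(dx)$. Its coefficients in the orthonormal Hermite basis are $\int x^q\,d\nu/\sqrt{q!}$. By symmetry, the corresponding density for $\nu'$ is at least $e^{-1/2}$. Apply Parseval's identity.

(b) Let $g_k+1$ be the density of $\frac12(\delta_{a_k}+\delta_{-a_k})*\phi$ relative to $\bar\nu*\phi$. Then $\sum_kg_k=0$, and (a) gives $\|g_k\|^2\le2b^4$ in $L^2(\bar\nu*\phi)$. Use the chain rule for $KL$. By convexity, each term can only increase if we condition on the indices already drawn. When $r$ indices remain they form a uniformly random set $U$, and the term is at most $E\|r^{-1}\sum_{k\in U}g_k\|^2\le2b^4/r$. Sum over $r$. □

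## 4 Fractal Dimension of the Quadrature Estimate

We observe

$$y_t=f(x_t)+\varepsilon_t,\qquad t=1,\dots,n=2^L,\tag{4}$$

where $f$ is continuous, the $\varepsilon_t$ are independent $N(0,\sigma^2)$, and $\sigma$ is known. Let $y_{jk}$ be the Haar coefficients of the data. Levels are processed separately, so we often suppress $j$ and write $\mu_k=\sqrt n\,\theta_{jk}/\sigma$. The estimate $\hat f$ is built in three steps.

(1). Draw independent standard normal variables $Z_k$, and let $u_k=\sqrt n\,y_{jk}/\sigma+Z_k$ and $v_k=\sqrt n\,y_{jk}/\sigma-Z_k$. These are independent $N(\mu_k,2)$. Let $A=\{k:|u_k|\le L\}$, and let $B$ be its complement in the level. For $k\in B$ put $\hat\mu_k=\operatorname{sign}(u_k)(|u_k|-3\sqrt L)$.

(2). Let $R=L^4$ and $\eta=|A|^{1/2}$. Let $H_q(v)=E(v+\mathrm i\sqrt2Z)^q$, with $Z$ standard normal, be the Hermite polynomial for variance two. Compute

$$\sum_{k\in A}H_q(v_k)+\frac{2\eta R^q}{q+1},\qquad q=2,4,\dots,4L.\tag{5}$$

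Let $G$ be the positive measure with $L$ atoms in $(0,R]$ that has these moments, with $G=0$ if there is none. Put $T_p=\{M_p(G)-3\eta R^p\}_+$.

(3). For $k\in A$ put $\hat\mu_k=\operatorname{sign}(u_k)\,T_1/|A|$. Set $\hat\theta_{jk}=\sigma\hat\mu_k/\sqrt n$, keep the sample mean, and invert the Haar transform.

Coefficients below the threshold thus receive a common magnitude chosen by the data, instead of zero. The same computation yields

$$\hat S_{j,p}=(\sigma/\sqrt n)^p\Big(\sum_{k\in B}|\hat\mu_k|^p+T_p\Big),\qquad0\le p\le2,$$

and $\hat S_{j,1}=S_{j,1}(\hat f)$. In Lemma 3 and Theorems 1 and 2, the constants $C$ are absolute and $n$ exceeds an absolute constant.

The next lemma explains the added term in (5). It turns the noisy moments into the exact moments of a slightly contaminated version of the true coefficient distribution. Let $\pi=\sum_{k\in A}\delta_{|\mu_k|}$, and let $\gamma$ be the uniform law on $[0,R]$.

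**Lemma 3** *For every $f$ there is an event $\Omega$ of probability at least $1-C/L$ on which the following hold at all levels. First, $|u_k-\mu_k|\le3\sqrt L$ for all $k$. Second, if $A$ is not empty, then $G=G_L\tilde\pi$ for a measure $\tilde\pi$ with*

$$\pi+\eta\gamma\le\tilde\pi\le\pi+3\eta\gamma.\tag{6}$$

*Proof.* The first property fails with probability at most $2ne^{-9L/4}\le2n^{-2}$. Condition on values of the $u_k$ for which it holds. Then

$$|\mu_k|\le2L\ \ (k\in A),\qquad L/2\le|\hat\mu_k|\le|\mu_k|\le(1+12L^{-1/2})|\hat\mu_k|\ \ (k\in B).\tag{7}$$

Let $e_q=\sum_A\{H_q(v_k)-\mu_k^q\}$, and let $Z,Z'$ be independent standard normal variables. Rotation invariance of $Z'+\mathrm iZ$ gives $EH_q(v_k)=\mu_k^q$. Since $E|Z'+\mathrm iZ|^{2q}=2^qq!$, for $k\in A$ and $q\le4L$ we have

$$EH_q(v_k)^2\le E|\mu_k+\sqrt2(Z'+\mathrm iZ)|^{2q}\le(2L+2\sqrt q)^{2q}\le(4L)^{2q}.$$

Hence $E|e_q|\le\eta(4L)^q$.

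Define a linear functional $\Lambda$ on even polynomials of degree at most $4L$ by $\Lambda(1)=0$ and $\Lambda(x^q)=e_q$. With $P_i$ the Legendre polynomials, set

$$e(x)=\sum_{i\le4L,\ i\text{ even}}(2i+1)\,\Lambda\{P_i(\cdot/R)\}\,P_i(x/R).$$

Orthogonality gives $\int x^qe\,d\gamma=e_q$.

Legendre's equation gives $P_i^{(q+2)}(0)=-(i-q)(i+q+1)P_i^{(q)}(0)$, and $|P_i|\le1$ on $[-1,1]$. Thus $|P_i^{(q)}(0)|\le(i+1)^q\le(5L)^q$, and

$$E|\Lambda\{P_i(\cdot/R)\}|\le\eta\sum_{q\ge2}\frac{(20L^2/R)^q}{q!}\le C\eta L^{-4}.$$

It follows that $E\sup_{[0,R]}|e|\le C\eta L^{-2}$. By Markov's inequality, $|e|\le\eta$ at all $L$ levels except with probability $C/L$. The measure $\tilde\pi=\pi+(2\eta+e)\gamma$ then satisfies (6) and has the moments (5). □

The first theorem says that $\hat f$ does not invent roughness, and that it has the accuracy of ideal coefficient selection up to a logarithmic factor.

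**Theorem 1** *For every continuous $f$, the following hold on $\Omega$.*

*(a) At all levels, $S_{j,p}(\hat f)\le S_{j,p}(f)$ for $p\ge1$, and $\hat S_{j,p}\le S_{j,p}(f)$ for $0\le p\le2$.*

*(b) $V_j(\hat f)\le6L\,V_j(f)$ for all $j\ge0$, and $\ell(\hat f)\le2L\,\ell(f)$.*

*(c) $\sum_{j,k}(\hat\theta_{jk}-\theta_{jk})^2\le16L^2\sum_{j,k}\min(\theta_{jk}^2,\sigma^2/n)$.*

*Proof.* (a) Lemma 1 and (6) give $T_p\le\sum_A|\mu_k|^p$. The common magnitude on $A$ is therefore at most the average of $|\mu_k|$ over $A$. Apply Jensen's inequality on $A$ and (7) on $B$.

(b) By (a) and (2), $\ell(\hat f_{[i]})\le2\cdot2^iV_i(f)$. With (1), this proves the length bound, and it gives $V_j(\hat f_{[i]})\le2V_j(f)$ for $i\le j$.

Now let $i>j$. By (7), the average of $|\mu_k|$ over $A$ is at most four times its average over the level. Thus $|\hat d_{ik}|\le|d_{ik}|+4D_i(f)$ for all $k$. The oscillation of $\hat f_{[i]}$ on $I_{jl}$ is then at most

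$$\operatorname{osc}(f,I_{j,l-1})+\operatorname{osc}(f,I_{jl})+8D_i(f),$$

with the first term omitted when $l=0$. Since $D_i(f)\le V_j(f)/2$, we get $V_j(\hat f_{[i]})\le6V_j(f)$. Sum over the $L$ levels.

(c) On $A$ the total squared error is at most $4\sum_A\mu_k^2\le16L^2\sum_A\min(\mu_k^2,1)$. On $B$ each squared error is at most $36L$, and $|\mu_k|\ge1$. □

Part (a) with $p\to\infty$ also gives $\max_k|\hat d_{jk}|\le\max_k|d_{jk}|$.

We next define the benchmark. Let $f^\circ$ be the random polygon obtained from $f_n$ by permuting and signing its coefficients uniformly at random, independently at each level. Let $\Phi$ be a nonnegative functional. Call $s$ *certifiable* at noise level $\tau$ if, in model (4) with $\tau$ in place of $\sigma$, some test rejects

- with probability at least $2/3$ when the true function is $f^\circ$, and
- with probability at most $1/3$ under every continuous $g$ with $\Phi(g)<s$.

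Let $\Phi^*(f,\tau)$ be the supremum of the certifiable values.

The test may be designed with full knowledge of the coefficient magnitudes of $f$. Only their signs and positions are withheld. This makes no difference to a statistic that is invariant under these rearrangements, such as $S_{j,p}$ of a levelwise thresholding estimate.

**Theorem 2** *For every continuous $f$, on $\Omega$ we have simultaneously for all $j<L$ and $0\le p\le2$*

$$(1-CL^{-1/2})\,S_{j,p}^*(f,L^5\sigma)\ \le\ \hat S_{j,p}\ \le\ S_{j,p}(f).$$

*Also $\ell^*(f,L^5\sigma)\le CL\,\ell(\hat f)$ on $\Omega$.*

*Proof.* The upper bound is Theorem 1(a). For the rest, fix an outcome in $\Omega$, so that $A$, $G$ and $\hat f$ are nonrandom. We use $G$ to construct a random function that imitates $f^\circ$.

At each level with $A$ not empty, define a symmetric law $\nu$ as follows. If $M_2(\pi)\le L\eta R^2$, take $\nu=\delta_0$. Otherwise symmetrize $G/(|A|+3\eta)$ and put the remaining mass at zero. This is possible because $M_0(G)\le|A|+3\eta$, by Lemma 1 and (6).

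Let $\bar\nu$ be the symmetrization of $\pi/|A|$. In both cases

$$|M_q(\nu)-M_q(\bar\nu)|\le LR^q/\eta,\qquad q=2,4,\dots,4L.\tag{8}$$

In the first case this follows from $M_q(\pi)\le R^{q-2}M_2(\pi)$. In the second case the difference equals

$$\frac{M_q(\tilde\pi)-M_q(\pi)}{|A|+3\eta}-\frac{3\eta M_q(\pi)}{|A|(|A|+3\eta)},$$

and both terms lie in $[0,3R^q/\eta]$. For $q>4L$ the difference is at most $R^q$ in absolute value.

Form $g$ by keeping the $\mu_k$ for $k\in B$, replacing those in $A$ by independent draws $\xi_k$ from $\nu$, and then permuting and signing each level at random.

To compare $g$ with $f^\circ$ at noise level $L^5\sigma$, reveal the positions and signed values of the coefficients that came from $B$. These have the same law in both models. In the new noise units, $\nu$ and $\bar\nu$ are supported in $[-1/L,1/L]$. By Lemma 2(a) and (8), the $KL$ divergence between $|A|$ noisy draws from $\nu$ and from $\bar\nu$ is at most

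$$CL^2L^{-4}+CnL^{-8L}\le CL^{-2}.$$

By Lemma 2(b) with $b=2L^{-4}$, the divergence between the noisy rearranged coefficients and the noisy draws from $\bar\nu$ is also at most $CL^{-2}$. Sum over levels and apply Pinsker's inequality to each comparison. The laws of the data under $f^\circ$ and under $g$ are then within $CL^{-1/2}$ in total variation distance.

We now bound the roughness of $g$. At a level with $\nu\ne\delta_0$,

$$M_p(G)\ge R^{p-2}M_2(G)\ge L\eta R^p,$$

so $T_p\ge(1-3/L)M_p(G)$. The sum $\sum_A|\xi_k|^p$ has mean at most $M_p(G)$ and variance at most $R^pM_p(G)\le M_p(G)^2/L$. At the other levels the sum is zero. By Chebyshev's inequality and (7), for each $j$ and $p$,

$$P\{S_{j,p}(g)\le s_0\}\ge15/16,\qquad s_0=(1+CL^{-1/2})\hat S_{j,p}.$$

If some $s>s_0$ were certifiable, its test would give $2/3\le1/3+1/16+CL^{-1/2}$. This is false for large $n$, so $S^*_{j,p}(f,L^5\sigma)\le s_0$.

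Finally, the bounds on the means give $ED_j(g)\le2D_j(\hat f)$. By (1) and (2),

$$E\ell(g)\le8\sum_j2^jD_j(\hat f)\le4L\,\ell(\hat f).$$

Markov's inequality and the same testing argument complete the proof. □

Theorems 1 and 2 assume nothing about the structure of $f$. We now find what the estimate achieves for a fractal function. From here on $\sigma$ is fixed, and constants may depend on $\sigma$ and on the function or process considered. Put

$$\kappa^*=\min\Big\{1,\ \frac1{19/4-2\Delta}\Big\}=\min\Big\{1,\ \frac1{2\alpha+3/4}\Big\},\qquad\Delta=2-\alpha.$$

**Theorem 3** *Let $f$ be homogeneous with dimension $\Delta$. If $j_n\to\infty$ and $\limsup j_n/L\le\kappa^*$, then*

$$\Delta_{j_n}(\hat f)\to\Delta\quad\text{in probability.}$$

*Proof.* Work on $\Omega$ and write $j=j_n$. For each $\alpha'<\alpha$, both $|d_{ik}|$ and $|\hat d_{ik}|$ are at most $C2^{-i\alpha'}$. Using the length bound in (2) for $i\le j$ and the supremum bound for $i>j$, we get $V_j(\hat f)\le C2^{-j\alpha'}$. It remains to prove that $V_j(\hat f)\ge2^{-j\alpha+o(j)}$.

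At a level with $N$ coefficients, apply (3) to the measure $G+\sum_B\delta_{|\mu_k|}$. By (6) and (7),

$$2\sum_k|\hat\mu_k|+3R\sqrt N\ \ge\ \frac{(\sum_k\mu_k^2)^{3/2}}{(\sum_k\mu_k^4+R^4\sqrt N)^{1/2}}.\tag{9}$$

Suppose first that $\limsup j/L<\kappa^*$, and fix a small $\delta>0$. The levels $i>(1+\delta)j$, together with $f-f_n$, contribute at most $C2^{-(1+\delta)j\alpha'}$ to $V_j(f)$. The levels $i<(1-\delta)j$ contribute at most $C2^{-j\{\alpha'+\delta(1-\alpha')\}}$. For $\alpha'$ close to $\alpha$, both amounts are negligible beside $V_j(f)=2^{-j\alpha+o(j)}$. Each remaining level contributes at most $4\cdot2^{i-j}D_i(f)$. So for large $n$ there is an $i$ with $|i-j|\le\delta j$ and $D_i(f)\ge2^{-j(\alpha+2\delta)}$.

Let $\delta$ decrease slowly to zero. We obtain levels $i=j+o(j)$ at which, with $N=2^i$, both $D_i(f)$ and $\max_k|d_{ik}|$ equal $N^{-\alpha+o(1)}$. With $s=\sqrt n\,N^{-\alpha-1/2}$, it follows that

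$$\sum_k\mu_k^q=N^{1+o(1)}s^q,\qquad q=2,4.$$

The restriction on $j$ gives $s^4\sqrt N=n^2N^{-4\alpha-3/2}\ge n^c$ for some $c>0$. Hence the right side of (9) is $N^{1+o(1)}s$, while $R\sqrt N\le N^{5/8}s$. Thus $D_i(\hat f)\ge N^{-\alpha+o(1)}$. By (1) and (2),

$$V_j(\hat f)\ge2^{-|i-j|}V_i(\hat f)\ge2^{-j\alpha+o(j)}.$$

If $\limsup j/L=\kappa^*$, apply this result to $j'=\lfloor(1-\delta)j\rfloor$, use $V_j\ge2^{j'-j}V_{j'}$, and let $\delta\to0$. □

Universal thresholding cannot reach these scales. If $\kappa>1/(5-2\Delta)$, a homogeneous $f$ has $|\mu_k|\le n^{-c}$ at all levels $j\ge\kappa L$. With probability tending to one, the threshold $\sigma\sqrt{2\log n/n}$ removes every coefficient at those levels.

The last theorem shows that $\kappa^*$ is the true limit. Its bounds on length lose no logarithmic factor.

**Theorem 4** *Let $f$ be a fractional Brownian motion of index $\alpha\in(0,1)$, independent of the errors. Put $r_n=n^{\kappa^*}$ and fix $\beta\in(0,1)$. There are constants $c,C>0$ such that, for large $n$:*

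*(a) There is a random polygon $g$ with $E\ell(g)\le Cr_n^{1-\alpha}$ such that the laws of the data under $f$ and under $g$ are within $\beta$ in total variation distance.*

*(b) There is a test that rejects with probability at least $1-\beta$ under $f$, and with probability at most $\beta$ under every continuous $g$ with $\ell(g)<cr_n^{1-\alpha}$.*

*Moreover:*

*(c) Let $j_n/L\to\kappa\in(\kappa^*,\infty)$. Suppose that an estimate $\tilde f$ satisfies $\Delta_{j_n}(\tilde f)\le\Delta_{j_n}(g)+o_p(1)$ uniformly over continuous true functions $g$. Then under $f$,*

$$\Delta_{j_n}(\tilde f)\le1+(\Delta-1)\kappa^*/\kappa+o_p(1).$$

*The estimate $\hat f$ satisfies the hypothesis and attains equality.*

*Proof.* (a) If $\alpha\le1/8$, then $r_n=n$ and we take $g=f_n$. So let $\alpha>1/8$, in which case $n=r_n^{2\alpha+3/4}$ and $r_n=o(n)$.

We use the wavelet expansion of fractional Brownian motion (Meyer, Sellan and Taqqu 1999; Ayache and Taqqu 2003):

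$$f(x)=\sum_{j,k\in\mathbb Z}2^{-j\alpha}\xi_{jk}\{\Psi(2^jx-k)-\Psi(-k)\}.$$

Here $\Psi$ is a real Schwartz function, the $\xi_{jk}$ are independent standard normal variables, and the series converges in mean square at each $x$.

Fix a small $\delta>0$, depending on $\alpha$, and then a large $K$. Let $2^{j_0}$ be the least power of two above $Kr_n$. For $j\ge j_0$ put

$$w_j=2^{\delta(j-j_0)},\qquad\mathcal K_j=\{k:2^{\delta j}\le|k|\le2^{j+1}\}.$$

Let $W_j$ be the matrix with entries $2^{-j\alpha}\{\Psi(2^jx_t-k)-\Psi(-k)\}$ for $1\le t\le n$ and $k\in\mathcal K_j$. The matrix $\{\Psi(2^jx_t-k)\}$ has absolute row sums at most $C$ and absolute column sums at most $C\max(1,n2^{-j})$. Rapid decay gives $\sum_{\mathcal K_j}\Psi(-k)^2\le C2^{-j}$. Therefore

$$\|W_j\|^2\le C2^{-2j\alpha}\max(1,n2^{-j}).$$

Split the error vector into independent parts $\sigma_jZ_j$, $j\ge j_0$, with $Z_j$ standard normal and $\sigma_j^2=(1-2^{-\delta})\sigma^2/w_j$. Then $\|W_j\|\le\sigma_js_j$, where

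$$s_j^2=C_1w_j2^{-2j\alpha}\max(1,n2^{-j})$$

and $C_1$ does not depend on $K$. Define

$$\epsilon_j=2^{j/2}s_j^4w_j,\qquad q_j=\max(K\epsilon_j,\ s_j^2).$$

For small $\delta$ we have $\epsilon_{j+1}/\epsilon_j\le2^{3\delta+1/2-4\alpha}<1$. Also $\epsilon_{j_0}\le C_1^2K^{-4\alpha-3/2}$. For large $K$, then, $q_j\le1$ and $s_j^4\le1/2$.

For $j\ge j_0$ and $k\in\mathcal K_j$, replace $\xi_{jk}$ by an independent variable $\xi'_{jk}$ that equals $\pm q_j^{-1/2}$ with probability $q_j/2$ each and is zero otherwise. Variances are unchanged, so the series still converges at the design points. Let $g$ be the resulting polygon.

*Distance between the laws.* Write $\xi_j=(\xi_{jk})_{k\in\mathcal K_j}$. The vector $W_j\xi_j+\sigma_jZ_j$ has the same law as

$$s_j^{-1}W_j(s_j\xi_j+Z')+Z'',$$

where $Z'$ is standard normal and $Z''$ is independent and normal with covariance $\sigma_j^2I-s_j^{-2}W_jW_j^T$. The same holds with $\xi'_j$. By data processing, it suffices to compare $s_j\xi_j+Z'$ with $s_j\xi'_j+Z'$.

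The variables $s_j\xi'_{jk}$ lie in $[-1,1]$ and have variance $s_j^2$. Their higher even moments are at most $s_j^4/q_j$. The moments of $s_j\xi_{jk}$ satisfy $M_{2r}^2/(2r)!\le s_j^{4r}$. Lemma 2(a) therefore bounds the divergence in each coordinate by $Cs_j^8/q_j^2$. The total $KL$ divergence is at most

$$C\sum_{j\ge j_0}\frac{2^js_j^8}{K^2\epsilon_j^2}=\frac C{K^2}\sum_{j\ge j_0}w_j^{-2}.$$

By Pinsker's inequality, the distance is at most $\beta$ once $K$ is large.

*Length.* The levels $j<j_0$ contribute at most $C\sum_{j<j_0}2^{j(1-\alpha)}\le Cr_n^{1-\alpha}$ to $E\ell(g)$. The unchanged terms with $j\ge j_0$ contribute at most $C\sum_{j\ge j_0}2^{j(\delta-\alpha)}\le C$.

A polygon is no longer than the function it interpolates, and no longer than twice the sum of its absolute values at the design points. Constant terms do not affect length, and $E|\xi'_{jk}|=\sqrt{q_j}$. So the replaced terms at level $j$ contribute at most

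$$C2^{-j\alpha}\min(2^j,n)\sqrt{q_j}\ \le\ Cw_j^{3/2}\,n\,2^{j(1/4-3\alpha)}+Cw_j^{1/2}\,2^{-2j\alpha}\{n\min(2^j,n)\}^{1/2}.$$

The first terms sum to at most $Cnr_n^{1/4-3\alpha}=Cr_n^{1-\alpha}$. The second terms sum to at most

$$Cn^\delta\max\big\{r_n^{7/8-\alpha},\ r_n^{(1-2\alpha)(2\alpha+3/4)}\big\}.$$

Both exponents are below $1-\alpha$, the second because $4\alpha^2-3\alpha/2+1/4>0$. For small $\delta$ this proves (a).

(b) Use the level $j$ at which $N=2^j$ is the largest power of two not exceeding $r_n/K$, with $K\ge2$ large. Under $f$ the $\mu_k$ are centred and jointly normal, with a common variance $s^2$. By self-similarity, $N^{2\alpha}Ed_{jk}^2$ is the variance of $d_{00}$ computed from $n/N$ design points. This is positive and has a positive limit as $n/N\to\infty$. Hence $s^2\asymp nN^{-2\alpha-1}$ and $s^4\sqrt N\ge cK^{3/2}$.

Write $m_q=\sum_k\mu_k^q$. For a small $a=a(\beta)\le1$, with probability at least $1-\beta/2$,

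$$m_2\ge aNs^2,\qquad m_4\le Ns^4/a.\tag{10}$$

Both bounds follow from Markov's inequality. For the first, use $Ee^{-\lambda m_2}\le(1+2\lambda Ns^2)^{-1/2}$ with $\lambda=1/(aNs^2)$.

With $Y_k=\sqrt n\,y_{jk}/\sigma$, let

$$\hat m_2=\sum_k(Y_k^2-1),\qquad\hat m_4=\sum_k(Y_k^4-6Y_k^2+3).$$

For any fixed mean vector these are unbiased. Their variances are $2N+4m_2$ and at most $C(N+m_6)\le C(N+m_4^{3/2})$. Take $K$ large and then $n$ large. By Chebyshev's inequality, for every mean vector, with probability at least $1-\beta/2$,

$$|\hat m_2-m_2|\le\tfrac14\max(m_2,aNs^2),\qquad|\hat m_4-m_4|\le\tfrac14\max(m_4,Ns^4/a).\tag{11}$$

Reject when $\hat m_2\ge aNs^2/2$ and $\hat m_4\le2Ns^4/a$. Together, (10) and (11) imply rejection. Under any $g$, rejection and (11) imply $m_2\ge aNs^2/4$ and $m_4\le3Ns^4/a$. Then (3) gives $\sum_k|\mu_k|\ge cNs$, so $\ell(g)\ge2ND_j(g)\ge cr_n^{1-\alpha}$.

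(c) By (1), $\Delta_j(g)\le1+j^{-1}\log_2\{1+\ell(g)\}$. The stated bound therefore holds when the true function is the polygon of part (a). It transfers to $f$ because $\beta$ is arbitrary.

Theorem 1(b) shows that $\hat f$ satisfies the hypothesis. For equality, apply Theorem 3 to almost every path at $j'=\lfloor\kappa^*L\rfloor$, and use $2^{j_n}V_{j_n}\ge2^{j'}V_{j'}$. □

## 5 Examples

In the first example $f$ is Brownian motion, so $\Delta=3/2$. Thresholding stops at scale $n^{-1/2}$, while $\hat f$ continues to $n^{-4/7}$. The certifiable length has order $n^{2/7}$.

Between these two scales, the retained fraction of the coefficient sum falls in steps. Put $\kappa_m=4m/(8m-1)$, and let $\phi^+$ be the law of the absolute value of a standard normal variable. If $j/L\to\kappa\in(\kappa_{m+1},\kappa_m)$ for some $m\ge1$, then

$$\frac{S_{j,1}(\hat f)}{S_{j,1}(f)}\to\frac{M_1(G_m\phi^+)}{M_1(\phi^+)}\quad\text{in probability.}\tag{12}$$

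The numerator is the $(2m+1)$-point Gauss–Hermite rule applied to $|x|$. The limit is about $0.724$ for $8/15<\kappa<4/7$, and about $0.835$ for $12/23<\kappa<8/15$.

To prove (12), note that the $N=2^j$ values $\mu_k$ are independent $N(0,s^2)$, with $s^2\asymp nN^{-2}$. The condition on $\kappa$ says that $Ns^{8m}\to\infty$ and $Ns^{8m+8}\to0$ at polynomial rates. With probability tending to one, $A$ is the whole level. By (6), $M_q(\tilde\pi)/(Ns^q)\to M_q(\phi^+)$ in probability for $q=2,4,\dots,4m$. Since $G_mG=G_m\tilde\pi$, Lemma 1 gives

$$M_1(G)\ge Ns\{M_1(G_m\phi^+)+o_p(1)\}.$$

The correction $3\eta R$ is $o(Ns)$, so the lower bound follows.

For the upper bound, $G_m\phi^+$ has mass below one, and its moment of order $4m+2$ falls short of the normal moment by some $d>0$. Put mass $\omega X^{-4m-2}$ at a large point $X$, where $0\le\omega\le2d$. Subtract its moments of orders $2,\dots,4m$, which are $O(X^{-2})$, from the normal moments, and add the Gauss rule of what remains. By continuity, some $\omega$ makes the moment of order $4m+2$ correct as well.

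Symmetrize this measure and complete it with an atom at zero. The resulting law $\nu$ has normal moments through order $4m+2$, and $M_1(\nu)\to M_1(G_m\phi^+)$ as $X\to\infty$. By Lemma 2(a), drawing the $\mu_k/s$ from $\nu$ changes the law of the data at this level by a divergence $O(Ns^{8m+8})\to0$. Theorem 1(a), applied under $\nu$, completes the proof of (12).

The second example shows why homogeneity matters. Let $1/2<\lambda_0<\lambda_1<1$, and let $f$ be a polygon with $|d_{jk}|=\lambda_0^{j-\omega(k)}\lambda_1^{\omega(k)}$, where $\omega(k)$ counts the ones in the binary expansion of $k$. Then

$$2^{-j}\sum_k|d_{jk}|^q=2^{-j\zeta(q)},\qquad\zeta(q)=-\log_2\{(\lambda_0^q+\lambda_1^q)/2\},$$

and $\zeta$ is strictly concave. Put $\alpha=-\log_2\lambda_1$, and suppose that $j/L\to\kappa$ with

$$\frac1{2\alpha+1}<\kappa<\min\Big\{1,\ \frac4{2\zeta(4)+3}\Big\}.$$

This range is not empty when $\lambda_0$ is close to $\lambda_1$. Wang's statistic equals $2-\zeta(1)$ for $f$, but

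$$\frac32+\frac{\log_2S_{j,1}(\hat f)}j\ \to\ 2-\frac{3\zeta(2)-\zeta(4)}2\ <\ 2-\zeta(1)\quad\text{in probability.}\tag{13}$$

Indeed, the condition on $\kappa$ gives $b=\max_k|\mu_k|\le n^{-c}$ and $\sum_k\mu_k^2\ge\sum_k\mu_k^4\ge n^c\sqrt N$. The lower bound in (13) then follows from (9).

For the upper bound, let $\pi=\sum_k\delta_{|\mu_k|}$ and fix $m$ with $Nb^{8m}\to0$. Symmetrize $G_m\pi/N$ and complete it at zero. By Lemma 2, noisy independent draws from this law are within $o(1)$ in total variation distance of the noisy rearranged level. Rearrangement does not change the law of $\sum_k|\hat\mu_k|$. So Theorem 1(a) and Markov's inequality give $\sum_k|\hat\mu_k|=O_p\{M_1(G_m\pi)\}$.

Write $\rho_i=M_{2i+2}(\pi)$, and let $\sum_{i<m}c_iz^i$ interpolate $1/z$ at the squared atoms of $G_m\pi$. Exactness of the rule gives

$$M_0(G_m\pi)=\sum_ic_i\rho_i=\sum_{i,l}c_ic_l\rho_{i+l+1}.$$

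Strict concavity of $\zeta$ gives $\rho_{i+l+1}^2=o(\rho_{2i+1}\rho_{2l+1})$ for $i\ne l$. The double sum is therefore at least $\frac12\sum_ic_i^2\rho_{2i+1}$ for large $n$. By the Cauchy–Schwarz inequality and log-convexity of moments,

$$M_0(G_m\pi)\le2\sum_{i<m}\rho_i^2/\rho_{2i+1}\le2m\rho_0^2/\rho_1.$$

Hence $M_1(G_m\pi)\le\{M_0(G_m\pi)\rho_0\}^{1/2}\le C\rho_0^{3/2}\rho_1^{-1/2}$, which proves (13).

## 6 Discussion

Wang (1997) asked how equality of the local dimensions affects recovery. Theorem 3 and the second example give one answer. A homogeneous function keeps its dimension over a polynomial range of scales in which thresholding sees nothing. The multifractal cascade loses a fixed amount of dimension there, and by Theorem 2 the loss is not a defect of our rule.

The limit in Theorem 4 concerns what the data can establish. A scientist who assumes exact self-similarity can extrapolate to any scale. Part (a) shows that beyond the scale $1/r_n$ such an extrapolation rests on the assumption alone. Likewise, below the noise level $\hat f$ reproduces the amount of roughness but not its individual features.

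The inequalities for $\hat S_{j,p}$ use only the orthogonality of the transform, so they apply to any vector of normal means. With $p=0$ they give a lower confidence bound for the number of nonzero means that is optimal at every vector, in the sense of Theorem 2.

Three limitations remain. We have assumed normal errors of known variance. The powers of $L$ were chosen to shorten the proofs, and the rule would need calibration before use at realistic sample sizes. Finally, optimality at every function is proved for coefficient sums and, within logarithmic factors, for length. For the box counts themselves it is proved for fractional Brownian motion, and the best certifiable box counts of a general multifractal function are not determined here.
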